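# ON FINDING A MISSING FACET OF A SET PACKING POLYHEDRON IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

Padberg showed that every odd cycle without chords in the intersection graph of a set packing problem can be lifted to a facet, at the price of one node-packing problem per coefficient. We prove that this facet can be computed in polynomial time, in any lifting order, if the cycle is a shortest odd hole and the graph has no odd antihole on seven or more nodes. The same holds for odd holes that exceed the shortest length by a bounded amount. As a consequence, for an arbitrary set packing problem one can in polynomial time either establish that the linear relaxation is integral or produce a facet missing from it. Both hypotheses of the lifting theorem matter. For a prescribed odd hole it is NP-hard to find any lifted facet. Removing the hypothesis on antiholes, with the order prescribed, is polynomially equivalent to computing the stability number of graphs without odd holes.

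## 1. Introduction

Many families of facets of the set packing polyhedron are defined by lifting: an inequality on a few variables is extended to the others by solving auxiliary integer programs. These programs are again set packing problems, so such a definition does not by itself give an efficient way to write down even one facet. In this paper we study when that can be done. The problem under consideration is

$$(\mathrm P)\qquad \max\ cx\quad\text{subject to}\quad Ax\le e,\quad x_j\in\{0,1\}\ \text{ for } j\in N=\{1,\dots,n\},$$

where $A$ is an $m\times n$ zero–one matrix without zero columns and $e$ is a vector of ones. Let $P_I$ be the convex hull of the feasible solutions. These solutions are the incidence vectors of the stable sets of the intersection graph $G=(N,E)$, in which two columns are adjacent if they have a one in a common row.

Padberg [16] proved that the cliques of $G$ give facets of $P_I$. His main result [16, Theorem 3.3] states that if $S$ is the node set of a chordless cycle of length $2s+1$, then sequential lifting gives a facet

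$$\sum_{j\in S}x_j+\sum_{j\notin S}\beta_jx_j\le s. \tag{1.1}$$

Nemhauser and Trotter [15] extended the construction to other initial inequalities, and Zemel [21] extended it to simultaneous lifting. Further procedures appear in [8, 20], and the inequalities (1.1) are used computationally in [14].

For minimal covers of a knapsack constraint, Zemel [22] showed that the corresponding lifting takes polynomial time, although a more general variant is NP-hard [3]. For (1.1), the polynomial cases known to us are those in which $s$ is bounded or the node-packing problem is already tractable on the part of $G$ concerned. In general, facets of $P_I$ are hard even to recognize [12, 17]. We know of no earlier polynomial algorithm that finds a facet other than a clique or non-negativity constraint whenever one exists.

We give such an algorithm. Its proof is short, because the difficult work is done by known theorems on perfect graphs. The new point is that the inequality being lifted restricts its own support enough for these theorems to apply, however hard the node-packing problem on $G$ may be.

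In Section 2 we introduce a parameter $g$ of $G$, which will turn out to be the least right-hand side of a non-clique facet. We show that facets with right-hand side at most $g+k$ can be recognized in polynomial time for fixed $k$.

In Section 3 we compute (1.1) in time $n^{k+O(1)}$ whenever $s\le g+k$ (Theorem 3.1), and deduce the algorithm for a missing facet (Theorem 3.3). We show that, for fixed $k$, a single tractable convex relaxation satisfies all these inequalities. Finally, we prove the two complexity results that mark the limits of Theorem 3.1.

## 2. Perfect subgraphs of the intersection graph and facets

For $I\subseteq N$, let $\Gamma(I)$ be the set of nodes with a neighbour in $I$, and let $\Gamma[I]=I\cup\Gamma(I)$. We write $\pi(I)=\sum_{j\in I}\pi_j$, and denote by $\alpha(W)$ the largest size of a stable subset of $W$. As in [16], a *clique* is a maximal complete subgraph. An *odd hole* is a chordless cycle of odd length at least five, and an *odd antihole* is an induced subgraph whose complement is an odd hole. We identify induced subgraphs with their node sets.

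**Definition 2.1.** An *obstruction* is an odd hole or an odd antihole of $G$. We put

$$g=g(G)=\min\{\alpha(S): S\text{ is an obstruction}\},$$

with $g=\infty$ if there is no obstruction.

Thus $g=2$ if $G$ has an odd antihole; the 5-cycle is both a hole and an antihole. If $G$ has an odd hole but no odd antihole on seven or more nodes, then $2g+1$ is the length of a shortest odd hole.

We use the following published results.

- **(F1)** A graph is perfect if and only if its clique and non-negativity constraints describe the convex hull of its stable sets (see Chvátal [7]).
- **(F2)** A graph is perfect if and only if it has no obstruction [5].
- **(F3)** Perfection can be tested in polynomial time [4]. By deleting nodes as long as the graph stays imperfect, one therefore finds an obstruction of an imperfect graph in polynomial time.
- **(F4)** In a perfect graph with rational node weights, a stable set of maximum weight can be found in polynomial time [10].
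- **(F5)** In polynomial time one can find a shortest odd hole of a graph or establish that it has no odd hole [6].
- **(F6)** The cliques of a graph can be listed with polynomial delay [19].

By an *integral valid inequality* we mean an inequality $\pi x\le\pi_0$ that holds on $P_I$ and in which all $\pi_j$ and $\pi_0$ are non-negative integers. Its *support* is $W=\{j:\pi_j>0\}$. A stable set $I$ is *tight* if $\pi(I)=\pi_0$. Every facet other than a constraint $x_j\ge0$ can be written in this form with $\pi_0\ge1$.

**Remark 2.2.** If $W$ is the support of an integral valid inequality and $I\subseteq W$ is stable, then

$$\alpha(W\setminus\Gamma[I])\le\pi_0-|I|. \tag{2.1}$$

Indeed, if $J\subseteq W\setminus\Gamma[I]$ is stable, then $I\cup J$ is stable, and $|I|+|J|\le\pi(I\cup J)\le\pi_0$.

We first record what (F1) and (F2) say about small right-hand sides.

**Lemma 2.3.** *Let $\pi x\le\pi_0$ be an integral valid inequality with $\pi_0\ge1$ which is a facet of $P_I$ and is not a multiple of a clique constraint. Then $\pi_0\ge g$. If $\pi_0=g$, there is an obstruction $S$ with $\alpha(S)=g$ and $\pi_j=1$ for all $j\in S$.*

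**Proof.** Suppose that the support $W$ is perfect. By (F1), the inequality follows from the clique and non-negativity constraints of $G$. Being a facet of the full-dimensional polytope $P_I$, it is a multiple of one of them, a contradiction.

Hence $W$ contains an obstruction $S$, and (2.1) with $I=\emptyset$ gives $g\le\alpha(S)\le\pi_0$. If $\pi_0=g$, every node of $S$ lies in a stable subset of $S$ with $g$ nodes. This set has weight at most $g$, so all its coefficients equal one. ∎

The next lemma is the basis of our algorithms. It does not require $g$ to be known.

**Lemma 2.4.** *Let an integral valid inequality $\pi x\le\pi_0$ with support $W$, an integer $k\ge0$ and rational weights $c$ on $W$ be given. In time $n^{k+O(1)}$ times a polynomial in the encoding length of $c$, one can find either*

(i) *a stable subset of $W$ of maximum $c$-weight, or*

(ii) *an obstruction $S'\subseteq W$ with $\alpha(S')\le\pi_0-k-1$.*

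*If $\pi_0\le g+k$, the outcome is* (i).

**Proof.** List the stable subsets of $W$ with at most $k+1$ nodes, and record those with at most $k$ nodes as candidates. For each listed set $I$ with $k+1$ nodes, apply (F3) to $W\setminus\Gamma[I]$. If an obstruction is found, it satisfies (ii) by (2.1), and we stop. Otherwise use (F4) to find a stable set $J\subseteq W\setminus\Gamma[I]$ of maximum $c$-weight, and record the stable set $I\cup J$ as a candidate.

Suppose that no obstruction is found, and let $I^*$ be optimal. If $|I^*|\le k$, then $I^*$ is a candidate. Otherwise take $I\subseteq I^*$ with $|I|=k+1$. Since $I^*\setminus I\subseteq W\setminus\Gamma[I]$, the candidate recorded for $I$ weighs at least $c(I^*)$. So the best candidate is optimal.

Finally, if $\pi_0\le g+k$, then (ii) would give $\alpha(S')<g$, which is impossible. ∎

**Theorem 2.5.** *Fix $k\ge0$. Given $G$ and an inequality $\pi x\le\pi_0$ with non-negative integer coefficients and $1\le\pi_0\le g+k$, one can decide in polynomial time whether it is valid for $P_I$ and whether it is a facet of $P_I$.*

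**Proof.** Let $W=\{j_1,\dots,j_r\}$ be the support. Let $\pi^q$ agree with $\pi$ on $j_1,\dots,j_q$ and vanish elsewhere. Clearly $\pi^0x\le\pi_0$ is valid. If $\pi^{q-1}x\le\pi_0$ is valid, then $\pi^qx\le\pi_0$ is valid exactly when

$$\pi_{j_q}+\max\{\pi^{q-1}(I): I\text{ stable},\ I\cap\Gamma[j_q]=\emptyset\}\le\pi_0 .$$

Lemma 2.4, applied to $\pi^{q-1}x\le\pi_0$, computes this maximum: use the weights $\pi^{q-1}$, changed to zero on $\Gamma[j_q]$. Thus at most $r$ applications decide validity.

Suppose that the inequality is valid. Since $\pi_0>0$, it is a facet exactly when the incidence vectors of the tight sets span $\mathbb R^N$. Deleting nodes outside $W$ preserves tightness, so this is equivalent to the following two conditions:

(a) every $j\notin W$ belongs to a tight set;

(b) the tight subsets of $W$ span $\mathbb R^W$.

For (a), maximize $\pi$ over the stable subsets of $W\setminus\Gamma(j)$, for each $j\notin W$.

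For (b), first check that a tight set exists, and then maintain a linearly independent family of tight vectors in $\mathbb R^W$. While it has fewer than $|W|$ members, compute a non-zero integer vector $d$ of polynomial encoding length that is orthogonal to it. Put $M=1+\sum_j|d_j|$ and apply Lemma 2.4 with the weights $M\pi+d$ and $M\pi-d$. The two answers maximize and minimize $d$ among the tight sets. If both have $d$-weight zero, then (b) fails. Otherwise one of them enlarges the family. ∎

**Remark 2.6.** Fixing a node and passing to its non-neighbours is a standard device. In polyhedral form it underlies Lemma 1.5 of Lovász and Schrijver [13] and Shepherd's near-bipartite graphs [18]. Here the tractability of the remaining graph is not assumed, but follows from (2.1). The method used for (b) is due to Edmonds, Lovász and Pulleyblank [9].

## 3. Shortest odd cycles and facets

We recall the construction of [16], allowing antiholes as well as holes, as in [15]. Let $S$ be an obstruction, let $s=\alpha(S)$, and let $j_1,\dots,j_Q$ be any ordering of $N\setminus S$. Let $\pi^0$ be the incidence vector of $S$. For $q=1,\dots,Q$, solve

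$$(\mathrm H_q)\qquad z_q=\max\{\pi^{q-1}(I): I\subseteq (S\cup\{j_1,\dots,j_{q-1}\})\setminus\Gamma(j_q),\ I\text{ stable}\},$$

and obtain $\pi^q$ from $\pi^{q-1}$ by giving $j_q$ the coefficient $\beta_{j_q}=s-z_q$. The result is the *lifted inequality*

$$\sum_{j\in S}x_j+\sum_{j\notin S}\beta_jx_j\le s. \tag{3.1}$$

A node with no neighbour in $S$ receives the coefficient zero. For an odd hole, (3.1) is therefore exactly the facet of [16, Theorem 3.3].

**Theorem 3.1.** *Let $G$ be any graph. Given an obstruction $S$ with $s=\alpha(S)$, an ordering of $N\setminus S$ and an integer $k\ge0$, one can find in time $n^{k+O(1)}$ either*

(i) *the inequality* (3.1), *which is a facet of $P_I$, together with $n$ linearly independent vertices of $P_I$ on it, or*

(ii) *an obstruction $S'$ with $\alpha(S')\le s-k-1$.*

*If $s\le g+k$, the outcome is* (i) *for every ordering.*

**Proof.** We first check that each $\pi^qx\le s$ is an integral valid inequality. This is clear for $q=0$. If it holds for $q-1$, then $z_q$ is an integer between $0$ and $s$, and so is $\beta_{j_q}$. A stable set that avoids $j_q$ keeps its weight. One that contains $j_q$ weighs at most $\beta_{j_q}+z_q=s$.

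Consequently, at step $q$ we may apply Lemma 2.4 to the inequality $\pi^{q-1}x\le s$ that has already been computed. Use the weights $\pi^{q-1}$, changed to zero on $\Gamma(j_q)$. If an obstruction is returned, we have (ii), and this cannot happen when $s\le g+k$. Otherwise, deleting $\Gamma(j_q)$ from the stable set returned gives an optimal solution $I_q$ of $(\mathrm H_q)$. There are fewer than $n$ steps and all weights are at most $s\le n$, which gives the time bound.

The vertices are obtained as in [16]. If $S$ is a hole $c_1,\dots,c_{2s+1}$, take the $|S|$ stable sets $\{c_t,c_{t+2},\dots,c_{t+2s-2}\}$, with indices modulo $2s+1$. Suppose that $y\in\mathbb R^S$ is orthogonal to all of them. Comparing the sets for $t$ and $t+2$ gives $y_{c_t}=y_{c_{t-1}}$, so $y$ is constant and hence zero. If $S$ is an antihole, take its $|S|$ non-adjacent pairs. They form the edge–node incidence matrix of an odd cycle, which is nonsingular.

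In both cases add the tight sets $I_q\cup\{j_q\}$ for $q=1,\dots,Q$. The $q$-th of these contains $j_q$ and no later node. The resulting $n\times n$ matrix is block triangular and nonsingular. ∎

**Corollary 3.2.** *Let $G$ have no odd antihole on seven or more nodes, and let $S$ be an odd hole whose length exceeds that of a shortest odd hole by at most $2k$. Then the facet* (3.1) *can be computed in time $n^{k+O(1)}$ for every ordering. In particular, the time is polynomial if $S$ is a shortest odd hole.*

**Proof.** Here the shortest odd hole has length $2g+1$, so $s\le g+k$. ∎

An odd antihole prevents us from applying Corollary 3.2, but it can itself be lifted. This leads to a result with no hypothesis on the graph.

**Theorem 3.3.** *There is a polynomial algorithm which, given $A$, either correctly reports that*

$$P_I=\{x\ge0: Ax\le e\}$$

*or returns a facet of $P_I$ that is not among these constraints. If $G$ is imperfect, the facet returned is of the form* (3.1) *and has right-hand side $g$. This is the least right-hand side of any facet, written with integer coefficients, other than the clique and non-negativity constraints.*

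**Proof.** Apply (F5) to $G$ and to its complement. If either has an odd hole, we obtain an obstruction $S$ with $\alpha(S)=g$: take an odd antihole if there is one, and a shortest odd hole otherwise. Theorem 3.1 with $k=0$ gives a facet (3.1) in polynomial time. It has coefficient one on $S$ and right-hand side $g\ge2$. It is therefore not a multiple of a given constraint or of a clique constraint. Lemma 2.3 gives the minimality.

If there is no obstruction, then $G$ is perfect by (F2). List its cliques by (F6), stopping at the first whose incidence vector is not a row of $A$. At most $m+1$ cliques are listed. Such a clique gives a missing facet by [16, Theorem 2.4]. If every clique is a row, the given constraints describe $P_I$ by (F1). ∎

**Remark 3.4.** If the least right-hand side is not required, (F5) can be avoided. Start with any obstruction supplied by (F3), run Theorem 3.1 with $k=0$, and restart from $S'$ whenever (ii) occurs. Each restart lowers $s$, and $s\ge2$ always holds. So a facet is reached after fewer than $n$ restarts.

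**Example 3.5.** The surroundings of a shortest odd hole can be as complicated as an arbitrary perfect graph. Let $H$ be perfect, let $C=\{c_1,c_3,\dots,c_{2s-1}\}$ be stable in $H$, where $s\ge2$, and put $X=V(H)\setminus C$. Add new nodes $B=\{c_0,c_2,\dots,c_{2s}\}$ and the edges of the cycle $S=(c_0,c_1,\dots,c_{2s})$. Join every node of $B$ to every node of $X$.

An obstruction $D\ne S$ would have to meet both $B$ and $X$. If $D$ is a hole, then $D\setminus C$ consists of two or three consecutive nodes, which leaves two adjacent nodes in $C$. If $D$ is an antihole, then the complement of $D\setminus C$ is connected, although $B$ is completely joined to $X$. Both cases are impossible, so $g=s$ and Corollary 3.2 applies with $k=0$.

For instance, let $H$ consist of $s$ disjoint paths $u_i,c_{2i-1},u_i'$. The earlier of $u_i,u_i'$ receives the coefficient one and the later receives zero. The hole $S$ then yields $2^s$ different facets.

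Although the facets covered by Theorem 3.1 can be exponentially many, they can all be imposed at once. Let $R_0$ be the theta body of $G$. It is a convex body that contains $P_I$, satisfies all clique and non-negativity constraints, and admits weak separation in polynomial time [10].

Let $R_{t+1}=N_+(R_t)$, where $N_+$ is the operator of Lovász and Schrijver. Thus $x\in R_{t+1}$ if $x\in[0,1]^N$ and there is a symmetric matrix $Y$ with diagonal $x$ and columns $Y_v$ such that

$$Y-xx^{\mathrm T}\succeq0,\qquad Y_v\in x_vR_t,\qquad x-Y_v\in(1-x_v)R_t\quad(v\in N).$$

We have $P_I\subseteq R_{t+1}\subseteq R_t$. For fixed $t$, weak separation and weak optimization over $R_t$ take polynomial time [10, 13].

**Theorem 3.6.** *Every integral valid inequality with $\pi_0\le g+t-1$ holds on $R_t$. In particular, under the hypotheses of Corollary 3.2, the body $R_{k+1}$ satisfies* (3.1) *for all such holes and all orderings.*

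**Proof.** For $t=0$, the support $W$ has $\alpha(W)<g$ by (2.1). It is therefore perfect, and (F1) applies.

For the step from $t$ to $t+1$ we use the argument of [13, Lemma 1.5]. Let $\pi_0\le g+t$, and let $x\in R_{t+1}$ with matrix $Y$. Take $v\in W$ with $x_v>0$ and put $y=Y_v/x_v\in R_t$. Then $y_v=1$, so $y$ vanishes on $\Gamma(v)$. The inequality

$$\sum_{j\notin\Gamma[v]}\pi_jx_j\le\pi_0-\pi_v$$

is integral and valid, and its right-hand side is at most $g+t-1$. By induction it holds for $y$, whence $\pi y\le\pi_0$. Thus $\pi Y_v\le\pi_0x_v$. This also holds when $x_v=0$, since then $Y_v=0$. Therefore

$$(\pi x)^2\le\sum_{v\in W}\pi_v\,(\pi Y_v)\le\pi_0\,(\pi x),$$

and $\pi x\le\pi_0$ follows. ∎

For comparison, [13] obtains the unlifted odd hole and antihole constraints and the odd wheel constraints in one round from the edge constraints. Its general bound for (3.1) is $s$ rounds.

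We now turn to the limits of Theorem 3.1. Call a facet an *extension* of the odd hole $S$ if it has the form (3.1) with arbitrary real numbers $\beta_j$. The extensions include the results of all sequential and all simultaneous liftings.

**Theorem 3.7.** *Consider the problem of finding some extension of a given odd hole $S$ of a given graph $G$.*

(i) *The problem is NP-hard, even if $G$ has no odd antihole on seven or more nodes.*

(ii) *Assuming the Exponential Time Hypothesis, it cannot be solved on general graphs in time $f(k)\,n^{o(k)}$ for any computable $f$, where $k=\alpha(S)-g$.*

**Proof.** Let $H$ be a graph whose nodes are partitioned into non-empty complete subgraphs $V_1,\dots,V_p$, where $p\ge4$. Add a hole $S=(c_1,\dots,c_{2p-1})$, with indices modulo $2p-1$, so that $s=p-1$. Join each node of $V_i$ to

$$c_{2i-1},\ c_{2i},\ c_{2i+1},\ c_{2i+2}.$$

Call the resulting graph $G$. We claim that

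$$\sum_{j\in N}x_j\le p-1 \tag{3.2}$$

is valid if and only if $\alpha(H)<p$.

Necessity is clear. Suppose that $\alpha(H)<p$, and let $I$ be stable in $G$. Then $I$ misses some class $V_l$ and has at most one node in each of the others. Write $e_t$ for the edge $c_tc_{t+1}$, and assign two edges of $S$ to each node of $I$:

- to $c_t$, the edges $e_{t-1}$ and $e_t$;
- to a node of $V_i$ with $i<l$, the edges $e_{2i}$ and $e_{2i+1}$;
- to a node of $V_i$ with $i>l$, the edges $e_{2i-1}$ and $e_{2i}$.

The indices used by nodes of $H$ are distinct integers between $2$ and $2p$, and so are distinct modulo $2p-1$. Both ends of an edge assigned to a node of $H$ are adjacent to that node, so neither end is in $I$. Two nodes of $I\cap S$ share no edge. Thus no edge is assigned twice, and $2|I|\le2p-1$. This proves the claim.

For a node $j$ of $H$, the set $S\setminus\Gamma(j)$ is a path with $2p-5$ nodes, which has a stable set of size $s-1$. Hence every extension has $\beta_j\le1$. If (3.2) is valid and some $\beta_j<1$, then all tight points of the extension have $x_j=0$. This is impossible for a facet with positive right-hand side. So if $\alpha(H)<p$, then (3.2) is the only extension, while if $\alpha(H)=p$, it is not an extension at all. Any one extension therefore decides whether $\alpha(H)=p$.

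For (ii), take $p$ copies of the node set of an arbitrary graph $F$ as the classes $V_i$. Join nodes of different classes if they are copies of equal or adjacent nodes. Then $\alpha(H)=p$ exactly when $\alpha(F)\ge p$. Under the Exponential Time Hypothesis this cannot be decided in time $f(p)\,|V(F)|^{o(p)}$ [2]. Since $k\le p-3$, assertion (ii) follows.

For (i), take a 3-SAT formula with $r\ge2$ clauses, each on three distinct variables, and put $p=3r$. Let $V_{3i}$ be a triangle labelled by the literals of clause $i$, and let each other class be one node, isolated in $H$. Join complementary literals by *cross edges*. Then $\alpha(H)=p$ exactly when the formula is satisfiable.

It remains to exclude an antihole $D$ with at least seven nodes. Distinct clause classes have disjoint neighbourhoods in $S$, no clause repeats a literal, and no three literals are pairwise complementary. So no cross edge lies in a triangle. Every edge of $D$ lies in a triangle, and hence $D$ contains no cross edge.

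Two nodes of $D$ in the same class would then have equal closed neighbourhoods in $D$, which is impossible. Thus $D$ has at most one node in each class. As $D$ contains a triangle, it contains a node $u$ of some class $V_i$. The $|D|-3$ neighbours of $u$ in $D$ all lie in $S$. So $|D|=7$, and these neighbours form the path $c_{2i-1},\dots,c_{2i+2}$.

In the antihole on seven nodes, the ends of this path have a common neighbour other than $u$. In $G$, since $|S|\ge11$, all common neighbours of $c_{2i-1}$ and $c_{2i+2}$ lie in $V_i$. This is a contradiction. ∎

Thus the length condition in Corollary 3.2 cannot be dropped unless P = NP. Under the Exponential Time Hypothesis, the exponent in Theorem 3.1 cannot be reduced to $o(k)$. Our last result identifies what is needed to drop the condition on antiholes.

**Theorem 3.8.** *Each of the following problems can be solved in polynomial time if and only if the other can.*

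(A) *Given an arbitrary graph, a shortest odd hole $S$ and an ordering of $N\setminus S$, compute* (3.1).

(B) *Given a graph without odd holes, compute its stability number.*

**Proof.** Suppose that (B) is polynomially solvable. Let $W$ be the support of $\pi^{q-1}$ and put $U=W\setminus\Gamma(j_q)$. If $U$ is empty, then $z_q=0$. Otherwise $z_q$ is the maximum, over $v\in U$, of $\pi^{q-1}_v$ plus the largest weight of a stable set in $U\setminus\Gamma[v]$.

By (2.1), the graph $U\setminus\Gamma[v]$ has stability number at most $s-1$. It has no odd hole, since such a hole would be shorter than $S$. Replace each of its nodes $j$ by $\pi^{q-1}_j\le s$ pairwise non-adjacent copies. No odd hole is created, because no two nodes of an odd hole have the same neighbours in it. The stability number of the new graph is the required weight. This solves (A).

Conversely, let $H$ be a graph without odd holes on the nodes $u_1,\dots,u_p$, and put $s=p+1$. Add to $H$ an isolated node $w$. Add a hole $S=(c_1,\dots,c_{2s+1})$ and join it completely to $V(H)\cup\{w\}$. Finally add nodes $h_1,\dots,h_p$, where $h_i$ is adjacent to every other node of the resulting graph except $u_i$ and $c_i$.

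We show that $S$ is the only odd hole. Since $h_i$ has only two non-neighbours, an odd hole through $h_i$ has the form $(h_i,y,u_i,c_i,y')$. The node $y$ is not adjacent to $c_i$, so $y\in S$. The node $y'$ is not adjacent to $u_i$, so $y'\in V(H)\cup\{w\}$. Then $yy'$ is a chord, a contradiction. An odd hole that avoids all $h_i$ has a connected complement, and so lies within $S$ or within $V(H)\cup\{w\}$. It must therefore be $S$.

Now lift in the order $h_1,\dots,h_p,u_1,\dots,u_p,w$. The only earlier non-neighbour of $h_i$ is $c_i$, so $\beta_{h_i}=s-1=p$.

The earlier non-neighbours of $u_i$ are $h_i$ and some of $u_1,\dots,u_{i-1}$. The latter are adjacent to $h_i$ and, by induction, have total weight less than $p$. Hence $\beta_{u_i}=s-p=1$.

The non-neighbours of $w$ are exactly the nodes of $H$. Thus $\beta_w=s-\alpha(H)$, which solves (B). ∎

## 4. Conclusions

Padberg's theorem applies equally to all odd holes, but the cost of using it depends on which hole is chosen. A prescribed hole may have no extension that can be found efficiently. An obstruction of least stability number can always be lifted in polynomial time, and every ordering will do. An incomplete formulation $Ax\le e$, $x\ge0$ can therefore always be strengthened by a facet in polynomial time. The algorithms inherit the high running times of (F3)–(F5), and we make no claim about their practical use.

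Theorem 3.3 supplies one missing facet. It cannot simply be iterated, because the system obtained by adding (3.1) is no longer of the form (P).

Finally, in graphs with odd antiholes on seven or more nodes, Theorem 3.3 may lift an antihole rather than a hole. By Theorem 3.8, lifting a shortest odd hole of such a graph in a prescribed order is as hard as problem (B). As far as we know, the complexity of (B) is open; see [1, 11] for special cases. We have not determined whether some extension of a shortest odd hole can always be found in polynomial time when the algorithm is free to choose the order.
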